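# Grounding With Ambiguity

Claude

*Autonomous unpublished manuscript*

## 1 Ambiguity

A learner who has worked out what some sentences mean is expected to understand others as well. In the model of (Kobele et al., 2003), the meaning of a sentence is the multi-set union of the meanings of its morphemes, and the meaning map can always be identified in the limit, up to agreement on the sentences presented. What else the learner then knows is a matter of linear algebra. That model deliberately sets aside lexical ambiguity, which (Siskind, 1996) handles by a heuristic. Once a morpheme may have several senses, meanings can no longer be subtracted from one another. Which unheard sentences does a learner then understand by virtue of understanding the heard ones?

This paper gives an exact answer. The readings of $s$ are fixed just in case $s$ can be assembled by adding and removing heard sentences, without ever holding more copies of a morpheme than $s$ contains. It follows that every language has a unique smallest set of sentences which fixes the rest, and that deciding whether a sentence is fixed is PSPACE-complete. The proof also determines every implication between sumset equations that is valid for finite sets of natural numbers containing 0.

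The closest earlier work concerns test sets. When meanings are strings, ambiguous lexicons are finite substitutions. These need not admit finite test sets (Lawrence, 1986), and their agreement is undecidable even on $ab^*c$ (Karhumäki and Lisovik, 2003). When meanings commute, finite test sets exist (Harju et al., 1997), but the argument does not say which sets they are. Every commutative semigroup can be represented by sets of vectors under addition (Trnková, 1975), but those sets are infinite. The main difficulty here is to keep the number of senses finite, and we overcome it with a theorem of (Zielonka, 1987) on asynchronous automata.

## 2 Learning Ambiguity

Fix finite nonempty sets $\Sigma$ of morphemes and $M$ of sememes. A meaning is a multi-set of sememes, that is, a vector in $\mathbb{N}^M$. With one sememe it is just a natural number. We write $X+Y=\{x+y \mid x\in X,\ y\in Y\}$, and $rX$ for the sum of $r$ copies of $X$.

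A *lexicon* $\mu$ assigns to each morpheme $w$ a finite nonempty set $\mu(w)$ of meanings, its *senses*. The *readings* of $s=s_1\cdots s_r$ are the members of $\mu^*(s)=\mu(s_1)+\cdots+\mu(s_r)$. Since order plays no part, we identify a sentence with its vector of morpheme counts in $\mathbb{N}^\Sigma$. As in (Kobele et al., 2003), $\mu\approx_S\nu$ means that $\mu^*(s)=\nu^*(s)$ for all $s\in S$.

The learner receives a text, in the sense of (Gold, 1967), for
$$L(S,\mu)=\{\langle s,m\rangle \mid s\in S,\ m\in\mu^*(s)\}.$$
It thus hears one reading at a time, and is never told that it has heard them all.

A lexicon $\nu$ *fits* a finite set $\Delta$ of data iff $m\in\nu^*(s)$ for all $\langle s,m\rangle\in\Delta$. A lexicon $\rho$ *undercuts* $\nu$ iff $\rho$ fits $\Delta$ and $\rho^*(s)\subseteq\nu^*(s)$ for every sentence $s$ in $\Delta$, with at least one inclusion strict. The following algorithm guards against overgeneralization in the manner of (Angluin, 1980). It uses a fixed effective enumeration of all lexicons.

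**Algorithm 1** On input $\langle s,m\rangle$

> $\Delta\leftarrow\Delta\cup\{\langle s,m\rangle\}$
>
> $Lex\leftarrow$ the first lexicon which fits $\Delta$ and is not undercut

**Theorem 1** On any text for $L(S,\mu)$, Algorithm 1 converges to a lexicon $\nu\approx_S\mu$.

**Proof:** If $\rho$ undercuts $\nu$ and $w$ occurs in a sentence $s$ of $\Delta$, then every sense in $\rho(w)$ is bounded by a member of $\nu^*(s)$. Ignoring unseen morphemes, this leaves finitely many candidates for $\rho$, so the test is effective. A fitting lexicon with the fewest readings in total on the sentences of $\Delta$ passes it, so the search halts.

Let $\nu$ be the first lexicon with $\nu\approx_S\mu$. An earlier lexicon either misses a pair of $L(S,\mu)$, and eventually fails to fit, or generates a proper superset, and is eventually undercut by $\mu$ forever. Once all morphemes used in $S$ have appeared, the lexicons which might undercut $\nu$ lie in a fixed finite set. Each misses a pair of $L(S,\mu)$, and so eventually fails to fit. □

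Say that $T$ *forces* $s$ iff $\mu\approx_T\nu$ implies $\mu^*(s)=\nu^*(s)$ for all lexicons $\mu,\nu$. By Theorem 1, a learner exposed to $T$ can get every forced sentence right. No learner can guarantee more, since $T$-equivalent lexicons have the same texts. Our question is therefore: *which sentences does $T$ force?*

For unambiguous lexicons the answer is the set of sentences in the rational span of $T$. Ambiguity changes this.

**Example 1** The set $T=\{w_1w_2,\ w_1w_3,\ w_1w_4,\ w_3w_4\}$ from (Kobele et al., 2003) determines an unambiguous lexicon completely. Now take one sememe, and let $\mu$ and $\nu$ both send $w_1$ to $\{0,1\}$ and $w_3,w_4$ to $\{0\}$. Put $\mu(w_2)=\{0,2\}$ and $\nu(w_2)=\{0,1,2\}$. Then $\mu\approx_T\nu$, but the two disagree on $w_2w_3$.

We call $s$ *reachable* from $T$ iff there is a walk $0=v_0,v_1,\ldots,v_k=s$ in which each step adds or subtracts a member of $T$, and $0\le v_i\le s$ coordinatewise throughout. This is box-reachability (Almagor et al., 2025) in the vector addition system $T\cup -T$. One may think of $v_i$ as the part of $s$ which has so far been translated from $\mu$ into $\nu$.

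**Example 2** For the same $T$, the sentence $w_1w_2^3w_3w_4$ is not a sum of members of $T$. It is nevertheless reachable, by the walk
$$0000\to1100\to1111\to0101\to1201\to0200\to1300\to1311.$$
This walk passes through $w_1w_2^3$, which is not itself reachable: inside its smaller box, a walk can visit only $0000$ and $1100$.

We will show that the forced sentences are exactly the reachable ones.

## 3 Building Lexicons

For an unreachable $s$ we need two lexicons which disagree on $s$ and agree on all of $T$. We first design senses whose sum takes a designated value only on the configurations a walk can visit. We then add senses which hide all unwanted differences.

The first step is best stated abstractly. A *system* has sites $1,\ldots,N$, a finite set $Q_i$ of states at each site, and finitely many moves. A move $a$ has a nonempty set $I_a$ of sites and two tuples $a^-,a^+\in\prod_{i\in I_a}Q_i$. It is *enabled* at $q\in\prod_iQ_i$ iff $q$ agrees with $a^-$ on $I_a$, and then $qa$ is the result of overwriting that part by $a^+$. A set $R\subseteq\prod_iQ_i$ is *invariant* iff it is closed under enabled moves.

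Suppose we are given disjoint finite sets $L_i$ of *labels*, with maps $\pi:L_i\to Q_i$ and $\phi:L_i\to\mathbb{Z}^d$. A labelling $\ell\in\prod_iL_i$ has the state $\pi(\ell)=(\pi(\ell_i))_i$, and is *balanced* iff $\sum_i\phi(\ell_i)=0$. These data form a *certificate* for $q^0\in R$ iff:

- **(C1)** Some balanced labelling has state $q^0$.
- **(C2)** Every balanced labelling has its state in $R$.
- **(C3)** If $\ell$ is balanced and $a$ is enabled at $\pi(\ell)$, then some balanced labelling has state $\pi(\ell)a$ and agrees with $\ell$ outside $I_a$.

Certificates resemble the robust additive randomized encodings of (Halevi et al., 2023), with sets in place of distributions. Writing the whole state into every label would give (C1) and (C2). The difficulty is (C3), which forbids informing the sites that take no part in a move.

We need one result on traces. Let $A$ be a finite alphabet with a reflexive symmetric dependence relation, and let $D(a)$ be the set of letters dependent on $a$. A *trace* is a word taken up to commutation of adjacent independent letters. For $X\subseteq A$, let $\partial_Xh$ be the smallest prefix of the trace $h$ containing all its occurrences of letters from $X$.

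Zielonka's theorem, in the form given by (Cori et al., 1993), says the following. For every homomorphism $\theta$ from traces to a finite monoid, there is a map $\zeta$ from traces to a finite set such that, for each $X,Y\subseteq A$ and $a\in A$:

- $\zeta(h)$ determines $\theta(h)$;
- $\zeta(\partial_Xh)$ and $\zeta(\partial_Yh)$ together determine $\zeta(\partial_{X\cup Y}h)$;
- $\zeta(\partial_{D(a)}h)$ determines $\zeta(\partial_{\{a\}}(ha))$.

We take the values of $\zeta$ to be integers.

**Lemma 1** In any system, if $R$ is invariant and $q^0\in R$, then there is a certificate for $q^0\in R$.

**Proof:** We use induction on $N$. For $N=1$ take $L_1=R$, with $\pi$ the identity and $\phi=0$.

Let $N>1$. Let $A$ be the set of moves with $I_a\neq\{N\}$, and let $B\subseteq A$ consist of those with $N\in I_a$. Put $J_a=I_a\setminus\{N\}$, and call $a,b\in A$ dependent iff $J_a\cap J_b\neq\emptyset$.

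Ignoring site $N$ altogether, each letter of $A$ acts as a partial map on $\prod_{i<N}Q_i$. Independent letters commute, so this defines a homomorphism $\theta$ from traces to a finite monoid. Write $[h]$ for the image of $(q^0_1,\ldots,q^0_{N-1})$ under $\theta(h)$, and call $h$ a *run* iff $[h]$ is defined. Prefixes of runs are runs.

Take $\zeta$ as above, and put $z_a(h)=\zeta(\partial_{\{a\}}h)$ and $z_B(h)=(z_b(h))_{b\in B}$. Then:

- **(a)** For runs $h$, the tuple $z_B(h)$ determines $[\partial_Bh]$.
- **(b)** We have $z_b(ha)=z_b(h)$ for $b\ne a$, and $z_a(ha)$ is determined by $a$ and the values $z_b(h)$ with $b\in D(a)$.

We now build a system with $N-1$ sites. For a run $h$, let $\sigma(h)$ be the state which at site $i$ records $[h]_i$ and all the values $z_a(h)$ with $i\in J_a$. For each run $ga$, include a move on $J_a$ from $\sigma(g)|_{J_a}$ to $\sigma(ga)|_{J_a}$. This gives finitely many distinct moves.

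Suppose such a move is enabled at $\sigma(h)$. Then $[h]$ and $[g]$ agree on $J_a$, so $ha$ is a run. Every $z_b$ with $b\in D(a)$ is recorded somewhere in $J_a$, and $z_a$ is recorded nowhere outside it. By (b), the move therefore leads to $\sigma(ha)$. So the set of all $\sigma(h)$ is invariant. By induction there is a certificate for $\sigma(\varepsilon)$ in this set, where $\varepsilon$ is the empty trace.

Keep its labels at the sites $i<N$, letting $\pi$ return only the component in $Q_i$. For the last site put
$$L_N=\{(c,z_B(h)) \mid h\text{ is a run},\ c\in Q_N,\ ([\partial_Bh],c)\in R\},\qquad \pi(c,z)=c.$$
These labels contribute 0 to the old coordinates of $\phi$. For each $b\in B$ add one new coordinate. To it, one chosen site of $J_b$ contributes its recorded value of $z_b$, site $N$ contributes minus its own value of $z_b$, and the other sites contribute 0.

A labelling $\ell$ is now balanced iff two conditions hold. Its first $N-1$ labels must be balanced in the old sense, so that they describe $\sigma(h)$ for some run $h$. Its last label must be of the form $(c,z_B(h))$ for that $h$. In this case $\pi(\ell)=([h],c)$, and by (a),
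$$([\partial_Bh],c)\in R. \tag{1}$$

For (C1), take $h=\varepsilon$ and $c=q^0_N$.

For (C2), write $h=(\partial_Bh)u$. No letter of $u$ involves site $N$, so $u$ is a legal sequence of moves in the original system from $([\partial_Bh],c)$ to $([h],c)$. By (1) and invariance, $([h],c)\in R$.

For (C3), let $a$ be enabled at $([h],c)$. There are three cases.

- If $I_a=\{N\}$, then $a$ is also enabled at the state in (1). Hence $(a^+_N,z_B(h))\in L_N$, and we change only the last label.
- If $a\in A\setminus B$, the old certificate lets us relabel $J_a$ so as to describe $\sigma(ha)$. As $z_B(ha)=z_B(h)$, the last label can stay.
- If $a\in B$, relabel $J_a$ in the same way, and give site $N$ the label $(a^+_N,z_B(ha))$. To see that this lies in $L_N$, note that $\partial_B(ha)=(\partial_Bh)ua$ for some $u$ with no letter from $B$. This trace is a prefix of the run $ha$, and $c=a^-_N$. So $ua$ is a legal sequence of original moves from the state in (1) to $([\partial_B(ha)],a^+_N)$, which is therefore in $R$. □

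For the second step we need a set which is sum-full, in the terminology of (Lev et al., 2021), and has no short zero sum. No novelty is claimed for this example.

**Lemma 2** Let $N\geq1$, $n=2^{N+1}-1$, $U=\{2^k,\ 2^k-n \mid 0\le k\le N\}$ and $V=\{0,\ldots,n-1\}$. Then $U\subseteq U+U$, $V\subseteq V+U$, and $0\notin NU$.

**Proof:** For $k\ge1$ we have $2^k=2^{k-1}+2^{k-1}$ and $2^k-n=2^{k-1}+(2^{k-1}-n)$. Also $1=2^N+(2^N-n)$ and $1-n=(2^N-n)+(2^N-n)$. The second inclusion follows from $v=(v-1)+1$ and $0=(n-1)+(1-n)$.

If $0\in NU$, then some $N$ powers $2^k$ with $0\le k\le N$ sum to 0 modulo $n$. Repeatedly merge two equal powers, using $2^{N+1}\equiv1$. We end with between 1 and $N$ distinct powers, whose sum lies strictly between 0 and $n$. This is a contradiction. □

It is convenient to treat synonymy within one lexicon before agreement between two. Given a set $E$ of pairs of sentences, write $s\equiv_Es'$ iff $s'$ can be obtained from $s$ by repeatedly replacing a sub-multi-set which is one member of a pair by the other member.

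**Theorem 2** Let $E$ be any set of pairs $(u,v)$ with $|u|=|v|$, and let $s$ be a sentence. There is a lexicon $\mu$ over one sememe, with $0\in\mu(w)$ for all $w$, such that $\mu^*(u)=\mu^*(v)$ for all $(u,v)\in E$, while $\mu^*(s')\ne\mu^*(s)$ whenever $|s'|=|s|$ and $s'\not\equiv_Es$.

**Proof:** We may assume $N=|s|\geq1$. Take $N$ sites, each with state set $\Sigma$. The moves are all those in which $a^-$ and $a^+$, counted as multi-sets, form a pair of $E$ in either order. Let $q^0$ be an ordering of $s$, and let $R$ consist of all orderings of the sentences $s'\equiv_Es$. This set is invariant, so Lemma 1 gives a certificate.

For a label $l\in L_i$ put $x(l)=(e_i,\phi(l))\in\mathbb{Z}^N\times\mathbb{Z}^d$, where $e_i$ is the $i$th unit vector. Let $p=(e_1+\cdots+e_N,0)$. The vectors $x(l)$ of a multi-set of labels sum to $p$ iff that multi-set is a balanced labelling. Call a multi-set of labels *live* iff it is contained in a balanced labelling, and *dead* otherwise. Every dead multi-set contains a dead one of size at most $N+1$.

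Our senses will at first be integer vectors with three blocks of coordinates. The first block holds $x(l)$. The second has basis vectors $f_{\delta,k}$, for each dead multi-set $\delta=\{l_1,\ldots,l_r\}$ with $r\le N+1$ and each index $k$ modulo $r$. The third is a single integer.

With $U,V$ from Lemma 2, let $F$ be the finite set of all vectors of two kinds:

- $(x(l_k),\ f_{\delta,k}-f_{\delta,k+1},\ y)$, where $\delta$ and $k$ are as above and $y\in V$;
- $(x(l),\ 0,\ y)$, where $l$ is any label and $y\in U$.

Write $\bar l=(x(l),0,0)$ and $\bar p=(p,0,0)$. The set $F$ has three properties.

**(i)** *$F+\{\bar l\}\subseteq F+F$ for every label $l$.* Given $(x,g,y)\in F$, Lemma 2 gives $y=y'+y''$ with $(x,g,y')\in F$ and $y''\in U$. Then $(x,g,y)+\bar l=(x,g,y')+(x(l),0,y'')$.

**(ii)** *If $\lambda$ is dead and has size $r$, then $\sum_{l\in\lambda}\bar l\in rF$.* Choose a dead $\delta\subseteq\lambda$ of size at most $N+1$. The vectors of the first kind belonging to $\delta$, taken with $y=0$, add up to $\sum_{l\in\delta}\bar l$. Absorb the remaining labels one at a time by (i).

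**(iii)** *$\bar p\notin NF$.* Suppose $N$ members of $F$ sum to $\bar p$, and fix a description of each as in the definition of $F$. By the first block, their labels form a balanced labelling. Suppose one of them is of the first kind and belongs to $\delta$. By the second block, all indices $k$ of $\delta$ are used equally often. Then $\delta$ is contained in the labelling, although it is dead. So all are of the second kind, and the third block gives $0\in NU$, contrary to Lemma 2.

Now define
$$\mu(w)=F\cup\{\bar l \mid \pi(l)=w\}.$$
By (i), a sum of $r$ senses lies in $rF$ as soon as one summand lies in $F$. Together with (ii), this shows that for any sentence $u$ of length $r\ge1$,
$$\mu^*(u)=rF\ \cup\ \Big\{\sum_{l\in\lambda}\bar l \ \Big|\ \lambda\text{ is live and }\pi(\lambda)=u\text{ as multi-sets}\Big\}. \tag{2}$$

Let $(u,v)\in E$, and let $\lambda$ be live with $\pi(\lambda)=u$. Then $\lambda$ is the restriction of a balanced labelling $\ell$ to some set $I$ of sites. Some enabled move on $I$ replaces $u$ by $v$. By (C3) there is a balanced $\ell'$ which agrees with $\ell$ outside $I$, and whose restriction $\lambda'$ to $I$ has $\pi(\lambda')=v$. Both labellings sum to $\bar p$, so $\lambda$ and $\lambda'$ have the same sum. By (2) and symmetry, $\mu^*(u)=\mu^*(v)$.

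By (C1), $\bar p\in\mu^*(s)$. If $\bar p\in\mu^*(s')$ and $|s'|=N$, then (2) and (iii) give a balanced labelling whose state is an ordering of $s'$. By (C2), $s'\equiv_Es$.

It remains to pass to one sememe. Choose a linear map $\psi$ into $\mathbb{Z}$ which is injective on the finitely many sums of $N$ senses. Each $\bar l$ lies on the segment between $(x(l),0,1)$ and $(x(l),0,1-n)$, both of which are in $F$. So $\psi$ has the same minimum $c=\min\psi(F)$ on every $\mu(w)$. Replace each sense $m$ by $\psi(m)-c$. This preserves the equalities and inequalities just proved, since each compares sentences of equal length. □

Our main theorem follows.

**Theorem 3** For any set $T$ of sentences, $T$ forces $s$ iff $s$ is reachable from $T$.

**Proof:** For the **if** direction, let $\mu\approx_T\nu$, and for $0\le v\le s$ put $H(v)=\mu^*(s-v)+\nu^*(v)$. If $t\in T$ and $v+t\le s$, then
$$H(v)=\mu^*(s-v-t)+\mu^*(t)+\nu^*(v)=\mu^*(s-v-t)+\nu^*(t)+\nu^*(v)=H(v+t).$$
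So $H$ is constant along the walk, and $\mu^*(s)=H(0)=H(s)=\nu^*(s)$.

For the **only if** direction, work over two disjoint copies of $\Sigma$, so that sentences are pairs of vectors. Let $E$ pair $(t,0)$ with $(0,t)$ for each $t\in T$. The sentences $E$-equivalent to $(s,0)$ are exactly the $(s-v,v)$ for which a walk leads from 0 to $v$ while staying between 0 and $s$. If $s$ is not reachable, then $(0,s)\not\equiv_E(s,0)$. Take the lexicon given by Theorem 2 for $E$ and $(s,0)$, and let $\mu,\nu$ be its restrictions to the two copies. Then $\mu\approx_T\nu$ and $\mu^*(s)\neq\nu^*(s)$. □

Together with Theorem 1, this answers the question of §1.

**Corollary 1** There is a learner which, for every $\mu$ and every text for $L(S,\mu)$, converges to a lexicon agreeing with $\mu$ on $S'$ iff every member of $S'$ is reachable from $S$. Algorithm 1 is then such a learner. In particular, lexicons are exactly identifiable from $S$ iff every morpheme is by itself a sentence of $S$.

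## 4 Testing Grounding

A subset $T\subseteq S$ is a *test set* for $S$ iff it forces every member of $S$. Without ambiguity, the minimal test sets are the bases of the span of $S$. There are usually many of them, and each has at most $|\Sigma|$ members. With ambiguity there is only one. Let the *core* $\kappa(S)$ consist of those $s\in S$ which are not reachable from $S\setminus\{s\}$, sentences being identified up to order as before.

**Theorem 4** A set $T\subseteq S$ is a test set for $S$ iff $\kappa(S)\subseteq T$. The core is always finite, and it can be computed from a context-free grammar for $S$.

**Proof:** By Theorem 3, no test set can omit a member of the core. If $s\in S\setminus\kappa(S)$, a walk for $s$ from $S\setminus\{s\}$ uses only strictly shorter sentences. By induction on length, $\kappa(S)$ forces all of $S$.

Finiteness is the usual compactness argument. Every congruence on $\mathbb{N}^k$ is finitely generated (Rédei, 1965). So the congruence generated by the pairs $((t,0),(0,t))$ with $t\in S$ is generated by finitely many of them, and the corresponding sentences form a test set.

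A context-free $S$ is effectively a finite union of sets $u+\mathbb{N}p_1+\cdots+\mathbb{N}p_r$ (Parikh, 1966). Any member $u+p_{j_1}+\cdots+p_{j_k}$ of such a set is reached by adding $u+p_{j_i}$ and subtracting $u$ for each $i$ in turn, and then adding $u$. So the sentences $u$ and $u+p_j$ form a finite test set $T$. Its unique smallest test set is $\kappa(S)$, which can be found by searching finitely many finite boxes. □

The size of the core is not bounded in terms of $|\Sigma|$. For instance, any set of nonempty sentences of one length is its own core. Recognizing forced sentences is also much harder than Gaussian elimination.

**Theorem 5** Given a finite set $T$ and a sentence $s$, written as strings, it is PSPACE-complete to decide whether $T$ forces $s$. This holds even if no sentence repeats a morpheme.

**Proof:** A walk can be guessed step by step in polynomial space, so Theorem 3 and Savitch's theorem give membership. For hardness we use Theorem 1 of (Wrochna, 2014): there is a symmetric string rewriting system, with both sides of every rule of length 2, whose word problem is PSPACE-complete.

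Take two input strings of the same length, at least 2. Encode them as sets $X,Y$ of *places* (position, letter). An *exchange* is a pair of disjoint sets of places. It applies to a set which contains one side and is disjoint from the other, and it replaces the former by the latter.

A rule at a given offset relates two 2-element sets $\alpha,\beta$. Introduce a pair $\gamma$ of fresh places for it, together with the exchanges $\{\alpha,\gamma\}$ and $\{\gamma,\beta\}$. Each rewriting step is simulated by two exchanges. Conversely, if $\gamma$ is read as $\alpha$, each exchange is trivial or a rewriting step. So the strings are equivalent iff $Y$ is obtainable from $X$.

Add one fresh place to both $X$ and $Y$, and then add the exchange $\{\emptyset,X\}$. The old exchanges preserve the fresh place and the size of a set. Hence, among the sets obtainable from $X$ or $Y$, the new exchange only connects $X$ with $\emptyset$.

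The morphemes are the places, a symbol $*$, and a tag $a_\tau$ for each exchange $\tau$. Let $s$ contain each morpheme once, so that walks run through subsets of $s$. Let $T$ consist of $s\setminus Y$ and all the sets $\alpha\cup\{*,a_\tau\}$ with $\alpha$ a side of $\tau$.

First disallow the sentence $s\setminus Y$. From a set $Z$ of places, a step must add some $\beta\cup\{*,a_\tau\}$. The symbol $*$ then blocks further additions, so the next step either undoes this one or completes the exchange $\tau$. The component $C(Z)$ of $Z$ therefore consists of the sets obtainable from $Z$, together with intermediate sets having exactly one tag. If $Y\in C(\emptyset)$, we reach $s$ by walking to $Y$ and adding $s\setminus Y$.

Suppose $Y\notin C(\emptyset)$. The sentence $s\setminus Y$ has at least two tags, so it cannot be subtracted from any member of $C(\emptyset)\cup C(Y)$. It can be added only to a subset of $Y$, and the only such members are $\emptyset$ and $Y$. Complementation in $s$ takes steps to steps. Hence
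$$C(\emptyset)\cup\{s\setminus Z \mid Z\in C(Y)\}$$
is closed under all steps, the only use of $s\setminus Y$ being the step between $\emptyset$ and $s\setminus Y$. This set contains $\emptyset$ and does not contain $s$, so $s$ is not reachable. □

## 5 Extending to Sumsets

The finite subsets of $\mathbb{N}$ containing 0 form a monoid under addition, known as the reduced finitary power monoid of $\mathbb{N}$ (see the survey (Tringali, 2026)). Comparing maxima shows that it obeys the law
$$x+y+z=x\ \Rightarrow\ y=0. \tag{3}$$
Theorem 2 implies that it obeys no others, even for equations whose sides have different lengths.

**Corollary 2** An implication $u_1=v_1\wedge\cdots\wedge u_k=v_k\Rightarrow u=v$ between sums of variables holds for all finite subsets of $\mathbb{N}$ containing 0 iff it holds in every commutative monoid satisfying (3).

**Proof:** Only one direction remains. Suppose the implication fails under some assignment in a commutative monoid $H$ satisfying (3). Erase the variables with value 0, which will be assigned $\{0\}$.

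Let $y$ be a nonnegative vector in the group generated by the differences $u_j-v_j$. Adding premises, some of them reversed, gives an equation $x+y=x$ in $H$. By (3), every variable in $y$ has value 0, so $y$ is the zero vector. By Stiemke's lemma, a rational subspace which meets the nonnegative orthant only at 0 is orthogonal to a positive integer vector. So there are positive integer weights $m_w$ under which each $u_j$ weighs the same as $v_j$.

If $u$ and $v$ differ in weight, the sets $\{0,\ldots,m_w\}$ refute the implication. Otherwise replace each variable $w$ by $m_w$ copies of itself throughout, so that every equation has sides of equal length. A derivation of the new $v$ from the new $u$ would keep the count of each $w$ divisible by $m_w$. Dividing through would then prove $u=v$ in $H$. So there is no such derivation, and Theorem 2 gives a lexicon $\mu$ which satisfies the new premises but not the new conclusion. The sumsets $m_w\mu(w)$ refute the original implication. □

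## 6 Ambiguity and Language Change

Theorem 3 also says which changes can pass unnoticed between generations. Suppose parent and child agree on all readings of the sentences in $T$. They must then agree on every reachable sentence, but they may disagree simultaneously on any finite list of unreachable ones. To see this, take a pair of lexicons for each sentence on the list, and form their Cartesian products morpheme by morpheme. Reading the resulting tuples as numerals in a large enough base returns us to a single sememe.

The lexicons constructed here are very large, since each site in Lemma 1 costs another application of Zielonka's theorem. If every morpheme is limited to $k$ senses, reachability remains sufficient for forcing, but our proof of necessity no longer applies. We leave open how many senses are needed to separate a given unreachable sentence from $T$.
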